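# ON THE GROWTH CONDITION IN RISK AVERSE STOCHASTIC BILEVEL PROGRAMMING WITH A CONVEX POLYNOMIAL LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of mean risk stochastic bilevel programs is usually derived from a growth condition. For quadratic lower level problems, this condition reflects the linear growth of the follower's response in the data. This work considers followers who minimize a convex polynomial of even degree $d\ge4$ under linear constraints with a fixed matrix. The response of least norm still grows at most linearly in the cost vector. Its worst case growth exponent in the right-hand side, over all dimensions, is $d/4$ if $d\equiv0\pmod 4$, $d/4-1/d$ if $d\equiv6\pmod 8$, and $7/3$ if $d=10$. For the remaining degrees, it is located in an interval shorter than $2/d$. The lower bounds come from strongly convex problems with three variables and one constraint. Up to this gap, they show that the order of the resulting moment condition for stability cannot be lowered.

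**Key words.** Stochastic bilevel programming, mean risk models, stability, convex polynomials

**AMS subject classifications.** 90C15, 90C31, 90C25

**1. Introduction.** In a stochastic bilevel program, a leader commits to a decision, a random vector is revealed, and a follower solves a problem that depends on both. The leader's cost depends on the follower's optimal solution. How much a rare event can contribute to the leader's risk is therefore determined by how fast this solution grows with the data.

Claus [4] has turned this observation into a stability theory for quadratic lower level problems. Under his assumptions, the solution mapping is Lipschitz continuous and hence grows linearly. For affine data, a Lipschitz upper level objective and a convex risk measure on $L^p$, local uniform integrability of order $p$ then makes the objective weakly continuous in the underlying measure. The passage from growth to continuity is due to Claus, Krätschmer and Schultz [5]. The linear case is studied further in [3].

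The present work determines how far this result extends to convex polynomial lower level objectives. Set
$$S(a,b):=\operatorname{argmin}_y\{g(y)+a^\top y\mid Ay\le b\}.$$
For even $d\ge4$, let $\Gamma_d$ be the infimum of all $\gamma>0$ with the following property: for every convex polynomial $g$ of degree at most $d$, in any number of variables, and every matrix $A$, there is a constant $K$ such that
$$\operatorname{dist}(0,S(a,b))\le K(1+\|a\|+\|b\|^\gamma)\quad\text{whenever }S(a,b)\ne\emptyset .$$
It is shown that
$$\Gamma_d=\begin{cases}d/4,& d\equiv0\pmod4,\\ d/4-1/d,& d\equiv6\pmod 8,\\ 7/3,& d=10.\end{cases}\tag{1}$$
For $d=4,6,\dots,16$, the values are $1,\ \frac43,\ 2,\ \frac73,\ 3,\ \frac{24}7,\ 4$. For the remaining degrees $d=18,26,34,\dots$, the exact value is left open, and it is proved that
$$\frac d4-\frac3{d+4}\le\Gamma_d\le\frac d4-\frac1d.\tag{2}$$
For the degrees in (1), the order $p$ above has to be replaced by exactly $\Gamma_d\,p$. Convergence of all moments of lower order does not prevent the optimal values and optimal solutions from jumping.

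The closest deterministic results concern the structure of convex polynomials. Building on [1], Slot, Steurer and Wiedmer [11] bound the size of minimizers over polyhedra by means of a strongly convex quadratic minorant. For coercive $g$, such a minorant gives the exponent $d/2$. Degrees along directions are studied by Belousov and Klatte [2] and by Lee, Li and Phạm [8], who also split off the directions of quadratic growth. Their subject is the attainment of optimal values, but the plain upper bound $d/4$ could also be derived from Lemmas 2.3, 2.5 and 2.6 in [8]. The weighted leading part used below is the counterpart at infinity of Schulz's local normal form [10]. The Hölder estimates for polynomial lower level problems in [7] are local and assume a compact feasible set. The main contributions here are the examples of superlinear growth and the arithmetic argument that improves on $d/4$ when $4\nmid d$.

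Sections 2 and 3 describe the model and recall the growth condition. Section 4 contains the upper bounds and Section 5 the examples. Section 6 draws the consequences for stability.

**2. Setting.** Let $X\subseteq\mathbb R^n$ be nonempty, let $A\in\mathbb R^{k\times m}$, and let $g:\mathbb R^m\to\mathbb R$ be a convex polynomial of degree at most $d$, where $d\ge4$ is even. For a leader decision $x\in X$ and a realization $z\in\mathbb R^s$, the follower chooses from
$$C(x,z):=S(j(x,z),h(x,z)),$$
where $j$ and $h$ take values in $\mathbb R^m$ and $\mathbb R^k$. The leader's cost is
$$f(x,z):=c(x,z)+\inf\{q(y)\mid y\in C(x,z)\}$$
in the optimistic model. In the pessimistic model, the infimum is replaced by a supremum. All results apply to both. Consider the following assumptions, in which $\kappa:X\to\mathbb R$ is locally bounded and all exponents are positive:

- **(B1)** $|c(x,z)|\le\kappa(x)(\|z\|^{\gamma_c}+1)$ on $X\times\mathbb R^s$.
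- **(B2)** $|q(y)-q(y')|\le L_q\|y-y'\|^{\gamma_q}+C_q$ for all $y,y'\in\mathbb R^m$, where $\gamma_q\le1$.
- **(B3)** $\|j(x,z)\|\le\kappa(x)(\|z\|^{\gamma_j}+1)$ and $\|h(x,z)\|\le\kappa(x)(\|z\|^{\gamma_h}+1)$ on $X\times\mathbb R^s$.
- **(B4)** $f$ is real-valued and Borel measurable on $X\times\mathbb R^s$. In particular, $C(x,z)\neq\emptyset$.

*Remark 1.* (B1) and (B2) are taken from [4]. Requiring $\gamma_q\le 1$ is no restriction. If the inequality in (B2) holds with a larger exponent, cutting $[y,y']$ into pieces of length at most one shows that it holds with exponent one and other constants.

Let $d_\infty$ denote the Hausdorff distance. Hoffman's theorem [6] is used in the following form: for every matrix $M$, there is a constant $K$ such that $d_\infty(\{y\mid My\le b\},\{y\mid My\le b'\})\le K\|b-b'\|$ whenever both sets are nonempty.

**3. Mean risk objective functions.** Fix $p\in[1,\infty)$ and a convex, nondecreasing and law-invariant mapping $\rho:L^p\to\mathbb R$ over an atomless probability space. Set $Q(x,\mu):=\rho(f(x,Z))$, where $Z$ has law $\mu$, whenever $f(x,Z)\in L^p$.

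Let $\mathcal M_s^\beta$ be the set of Borel probability measures on $\mathbb R^s$ with a finite moment of order $\beta$, equipped with the topology of weak convergence. As in [5], a subset $\mathcal M$ is *locally uniformly $\|\cdot\|^\beta$-integrating* if for all $\mu\in\mathcal M$ and $\varepsilon>0$ there is a neighborhood $\mathcal N$ of $\mu$ with
$$\lim_{R\to\infty}\ \sup_{\mu'\in\mathcal N\cap\mathcal M}\int_{\|z\|>R}\|z\|^\beta\,\mu'(dz)\le\varepsilon .$$
This includes the sets of the same name in [4]. The growth condition with exponent $\gamma>0$ reads:

- **(G)** There is a locally bounded $\eta:X\to\mathbb R$ with $|f(x,z)|\le\eta(x)(\|z\|^\gamma+1)$ on $X\times\mathbb R^s$.

Let $D_f$ be the set of discontinuities of $f$. The next statement is Theorem 1 in [5], with $X$ in place of $\mathbb R^n$.

**Lemma 1.** *Assume (B4) and (G), and let $\mathcal M\subseteq\mathcal M_s^{\gamma p}$ be locally uniformly $\|\cdot\|^{\gamma p}$-integrating. Then $Q|_{X\times\mathcal M}$ is continuous at every $(x,\mu)$ with $(\delta_x\otimes\mu)(D_f)=0$.*

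*Proof.* Let $(x_\nu,\mu_\nu)\to(x,\mu)$. By Skorokhod's theorem, there are random vectors with laws $\mu_\nu$ and $\mu$ such that $Z_\nu\to Z$ almost surely. Then $f(x_\nu,Z_\nu)\to f(x,Z)$ almost surely. By (G), the variables $|f(x_\nu,Z_\nu)|^p$ are uniformly integrable, so the convergence holds in $L^p$. A real-valued, convex and nondecreasing function on $L^p$ is continuous [9, Proposition 3.1]. ∎

**4. Convex polynomial lower level problem.** Define
$$\overline\gamma_d:=\frac d4\ \text{ if }4\mid d,\qquad \overline\gamma_{10}:=\frac73,\qquad\overline\gamma_d:=\frac d4-\frac1d\ \text{ otherwise.}$$
The symbol $\lesssim$ denotes an inequality up to a factor that depends only on fixed data such as $d$, $g$, $A$ and the coordinates. Shifting $a$ by a constant vector, one may assume that $g(0)=0$ and $\nabla g(0)=0$, so that $g\ge0$.

The *degree of a direction* $v$ is the degree of $\tau\mapsto g(\tau v)$, with the zero polynomial having degree $0$. It is even. By
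$$0\le g(y+v)\le\tfrac12g(2y)+\tfrac12g(2v),\tag{3}$$
the directions of degree at most $l$ form a subspace $V_l$, and $g$ is invariant under translations in $V_0$.

Call a basis $e_1,\dots,e_m$ *adapted* if each $V_l$ is spanned by some of its members. Every subspace $L$ is spanned by part of an adapted basis. To see this, proceed through $l=0,2,\dots,d$, with $V_{-2}:=\{0\}$. First add vectors that extend the basis of $L\cap V_{l-2}$ to one of $L\cap V_l$. They are independent modulo $V_{l-2}$, so all vectors chosen so far can then be completed to a basis of $V_l$.

Fix adapted coordinates and let $d_i$ be the degree of $e_i$. Variables with $d_i=0$ do not occur in $g$. The *weight* of a monomial $y^\alpha$ in the other variables is $\sum_i\alpha_i/d_i$. Set $N(y):=\sum_{d_i>0}|y_i|^{d_i}$ and let $G$ be the part of $g$ of weight one. Write $y_{[l]}$ for the vector that retains only the coordinates of $y$ with $d_i=l$, and define $y_{[<l]}$ and $y_{[>l]}$ similarly.

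**Lemma 2.**

1. *Every monomial of $g$ has weight at most one.*
2. *$N(y)\lesssim G(y)$ and $N(y)\lesssim1+g(y)$.*
3. *If $l\ge2$ is even and $v\in V_l$, the directional derivative $\partial_v^{l-1}g$ is affine.*

*Proof.* Discard the variables with $d_i=0$ and set $T_\tau y:=(\tau^{1/d_i}y_i)_i$ for $\tau>0$. Convexity gives $0\le g(y)\le\frac1m\sum_ig(my_ie_i)\lesssim1+N(y)$. Hence $g(T_\tau y)=O(\tau)$ as $\tau\to\infty$ for every $y$, which proves part 1.

It follows that $G=\lim_{\tau\to\infty}\tau^{-1}g\circ T_\tau$ is convex and nonnegative. Its zero set is closed, convex and invariant under $T_\tau$. It is also a cone, since a polynomial that vanishes on a segment vanishes on the whole line. Suppose that it contains some $y\ne0$, and let $l$ be minimal with $y_{[l]}\neq0$. Then it contains $y_{[l]}=\lim_{\tau\to\infty}\tau^{-1/l}T_\tau y$. However, $G(y_{[l]})$ is the coefficient of $\tau^l$ in $g(\tau y_{[l]})$, which is nonzero because $y_{[l]}\in V_l\setminus V_{l-2}$. Thus $G>0$ on the compact set $\{N=1\}$, and scaling yields $N\lesssim G$. Since $|g-G|\lesssim1+N^\theta$ for some $\theta<1$, part 2 follows.

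For $v\in V_l$, (3) shows that $\tau\mapsto g(y+\tau v)$ has degree at most $l$. It also shows that the coefficient of $\tau^l$ is a bounded polynomial in $y$, and hence constant. So for every $u$, the nonnegative polynomial $\tau\mapsto\partial_u^2g(y+\tau v)$ has degree at most $l-1$. As $l-1$ is odd, $\partial_u^2\partial_v^{l-1}g(y)=0$. ∎

Set $B_y(u):=g(y+u)-g(y)-\nabla g(y)^\top u$. This function is nonnegative and convex in $u$. The point of the next estimate is that it is uniform in $y$.

**Lemma 3.** *Let $l\ge4$ be even. For all $y,u\in\mathbb R^m$ and $\lambda\in(0,1]$,*
$$\|u_{[l]}\|^l\lesssim\|u_{[>l]}\|^l+\lambda^{1-l}\big(B_y(u)+B_y(\lambda u_{[l]})\big).$$

*Proof.* Set $v:=u_{[l]}$ and $M:=B_y(u)+B_y(\lambda v)$. The polynomial $(\sigma,\tau)\mapsto B_y(\sigma u+\tau\lambda v)$ has degree at most $d$ and takes values in $[0,M]$ on the triangle $\sigma,\tau\ge0$, $\sigma+\tau\le1$. By equivalence of norms, its coefficients are $\lesssim M$ in absolute value. The coefficient of $\sigma\tau^{l-1}$ gives
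$$\partial_u\partial_v^{l-1}g(y)\lesssim\lambda^{1-l}M.$$
By Lemma 2(3), the left-hand side can be evaluated at $y=0$. Split $u=u_{[<l]}+v+u_{[>l]}$. The first part contributes zero by Lemma 2(1). The second contributes $l!\,G(v)\gtrsim\|v\|^l$. The contribution of the third is $\lesssim\|u_{[>l]}\|\|v\|^{l-1}$ in absolute value. The claim now follows from Young's inequality. ∎

**Proposition 1.** *Fix a subspace $L\subseteq\mathbb R^m$. If $y$ minimizes $y'\mapsto g(y')+a^\top y'$ over $y^0+L$, then*
$$\operatorname{dist}(y,L\cap V_0)\lesssim1+\|a\|+\|y^0\|^{\overline\gamma_d}.$$

*Proof.* Choose adapted coordinates with $L=\operatorname{span}\{e_i\mid i\in F\}$. Then $y_i=y_i^0$ for $i\notin F$, and $\partial_ig(y)+a_i=0$ for $i\in F$. If $i\in F$ and $d_i=0$, this gives $a_i=0$, so $y_i$ may be replaced by zero. It remains to bound $\|y\|$. Set $t:=1+\|y^0\|+\|a\|^{2/d}$.

*Step 1: The exponent $d/4$.* Compare $y$ with the point obtained by setting its coordinates in $F$ to zero. With Lemma 2(2), this yields
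$$N(y)\lesssim1+g(y)\lesssim t^d+t^{d/2}(1+N(y))^{1/2}.$$
Hence $N(y)\lesssim t^d$, that is,
$$|y_i|\lesssim t^{d/d_i}\quad\text{if }d_i>0.\tag{4}$$
It now suffices to prove
$$|y_i|\lesssim t^{\overline\gamma_d}\quad\text{for }i\in F\text{ with }d_i=4.\tag{5}$$
Indeed, let $v$ retain the coordinates of $y$ with $i\in F$ and $d_i=2$. Since $\max\{1,d/6\}\le\overline\gamma_d\le d/2$, (4) and (5) give
$$\|y-v\|\lesssim t^{\overline\gamma_d}\lesssim1+\|a\|+\|y^0\|^{\overline\gamma_d}.$$
The function $\partial_vg$ is linear by Lemma 2(3), so
$$0=\partial_vg(y)+a^\top v=2G(v)+\partial_vg(y-v)+a^\top v .$$
As $G(v)\gtrsim\|v\|^2$, this implies $\|v\|\lesssim\|a\|+\|y-v\|$, as required.

If $4\mid d$, then (5) is contained in (4). From now on, let $d\equiv2\pmod4$, and set $E:=t^{d-4/d}$ and $l^*:=(d+2)/2$. Note that $l^*$ is even and $4\le l^*\le d-2$.

*Step 2: Exponents are integers.* Let $J:=\{i\in F\mid d_i>0,\ d_i\nmid d\}$. This set contains all indices in (5). Write $y=w+u$, where $u$ is supported on $J$ and $w$ vanishes on $J$. For $i\notin J$ with $d_i>0$, set $\omega_i:=\lfloor d/d_i\rfloor\ge1$. Then $|w_i|\lesssim t^{\omega_i}$, by (4) if $i\in F$ and by $|y_i^0|\le t$ otherwise.

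A monomial $w^\alpha$ of weight at most $\theta$ therefore satisfies $|w^\alpha|\lesssim t^{\omega\cdot\alpha}$, where $\omega\cdot\alpha$ is an integer not exceeding $d\theta$. The monomials of $\partial_ig$ have weight at most $1-1/d_i$, and $\|a\|\le t^{d/2}$. Consequently,
$$|\partial_ig(w)+a_i|\lesssim t^{d-\lceil d/d_i\rceil}\quad\text{for }i\in J.\tag{6}$$
Since $w\in y^0+L$, the optimality of $y$ gives
$$B_w(u)\le-(\nabla g(w)+a)^\top u\lesssim\sum_{i\in J}t^{d-\lceil d/d_i\rceil}|u_i|.$$

Let $i\in J$ with $d_i\ne l^*$, and set $r:=\lceil d/d_i\rceil\ge2$. The integer $rd_i-d$ is positive and even. If it is at least $4$, then $r-d/d_i\ge4/d$. If it equals $2$, then $r\ge3$ because $d_i\neq l^*$, and $r-d/d_i=2r/(d+2)\ge4/d$. In both cases, (4) shows that the $i$-th summand is $\lesssim E$. Hence
$$B_w(u)\lesssim E+t^{d-2}\|u_{[l^*]}\|.\tag{7}$$

*Step 3: Only even exponents matter.* Let $v=v_{[l]}$ be supported on $J$. Then $B_w(v)$ consists of the terms $w^\alpha v^\beta$ of $g(w+v)$ with $|\beta|\ge2$. Set $\bar w_i:=(-1)^{\omega_i}w_i$ for the variables that occur. By nonnegativity,
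$$B_w(v)\le B_w(v)+B_w(-v)+B_{\bar w}(v)+B_{\bar w}(-v).$$
On the right, only terms for which both $|\beta|=2\nu$ and $\omega\cdot\alpha$ are even survive. Since $\omega\cdot\alpha\le d-2\nu d/l$,
$$B_w(v)\lesssim\sum_{\nu=1}^{l/2}t^{\,d-2\lceil\nu d/l\rceil}\|v\|^{2\nu}.\tag{8}$$
Optimality has not been used in this step. Thus (8) holds for every $t\ge1$ and every $w$ that vanishes on $J$ and satisfies $|w_i|\lesssim t^{\omega_i}$.

*Step 4: The exponent $d/4-1/d$.* Let $l\in\{4,l^*\}$ and $1\le\nu<l/2$. The number $\nu d/l$ equals $d/4$ or $2\nu-2\nu/l^*$, so it is not an integer. As $d$ and $l$ are even, $\lceil\nu d/l\rceil-\nu d/l\ge2/l\ge2/d$. By (4) and (8),
$$B_w(\lambda u_{[l]})\lesssim E+\lambda^l\|u_{[l]}\|^l\quad\text{for }\lambda\in(0,1].$$
Moreover, $\|u_{[>l]}\|^l\lesssim t^{dl/(l+2)}\le t^{d-2}\le E$. Lemma 3 gives
$$\|u_{[l]}\|^l\lesssim\lambda^{1-l}(E+B_w(u))+\lambda\|u_{[l]}\|^l .$$
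For a sufficiently small fixed $\lambda$, the last term can be absorbed. By (7),
$$\|u_{[l]}\|^l\lesssim E+t^{d-2}\|u_{[l^*]}\|\quad\text{for }l\in\{4,l^*\}.$$
Observe that $t^{d-2}=E^{1-1/l^*}$. The case $l=l^*$ therefore yields $\|u_{[l^*]}\|\lesssim E^{1/l^*}$. The case $l=4$ then yields $\|u_{[4]}\|\lesssim E^{1/4}=t^{d/4-1/d}$. This proves (5) unless $d=10$.

*Step 5: The case $d=10$.* Here $d_i\in\{4,6,8\}$ for $i\in J$. For the moment, let $t\ge1$ be arbitrary, and regard $w$ and $u$ as variables in the box $|w_i|\le t^{\omega_i}$, $|u_i|\le t^{9/d_i}$. The exponents $10-2\lceil10\nu/l\rceil$ in (8) are $4,0$ for $l=4$, they are $6,2,0$ for $l=6$, and they are $6,4,2,0$ for $l=8$. So $B_w(3u_{[l]})\lesssim t^9$ in each case, and convexity gives $0\le B_w(u)\lesssim t^9$ on the box. Rescaling the box to the unit cube and letting $t\to\infty$ shows that every monomial $w^\alpha u^\beta$ of $g$ with $|\beta|\ge2$ satisfies
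$$\omega\cdot\alpha+9\sum_i\beta_i/d_i\le9.\tag{9}$$

Return to the minimizer and set $v:=u_{[6]}$. Step 4 gives $\|v\|\lesssim t^{8/5}$. Thus $|w^\alpha v^\beta|\lesssim t^{\sigma+|\beta|/10}$, where $\sigma:=\omega\cdot\alpha+\frac32|\beta|\in\frac12\mathbb Z$. For $i,i'\in J$, (9) implies the following.

- If $d_i=4$, the monomials of $\partial_ig(w+v)-\partial_ig(w)$ have $\sigma\le13/2$ and $|\beta|\le4$.
- If $d_i=8$, they have $\sigma\le15/2$ and $|\beta|\le5$.
- If $d_i=d_{i'}=4$, the monomials of $\partial_i\partial_{i'}g(w+v)$ with even $|\beta|$ have $\sigma\le4$ and $|\beta|\le2$.

By the first two statements, the bounds $t^7$ and $t^8$ in (6) remain valid at $w+v\in y^0+L$. Optimality and (4) give
$$B_{w+v}(u_{[4]}+u_{[8]})\lesssim t^7\|u_{[4]}\|+t^{37/4}.$$
By the third statement and (4),
$$B_{w+v}(\lambda u_{[4]})\le\sum_{\pm,\pm}B_{w\pm v}(\pm\lambda u_{[4]})\lesssim t^{21/5}\|u_{[4]}\|^2+\lambda^4\|u_{[4]}\|^4\lesssim t^{46/5}+\lambda^4\|u_{[4]}\|^4.$$
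Also, $\|u_{[8]}\|^4\lesssim t^5$. Lemma 3 at the point $w+v$, with a small fixed $\lambda$, now yields $\|u_{[4]}\|^4\lesssim t^{28/3}+t^7\|u_{[4]}\|$. Hence $\|u_{[4]}\|\lesssim t^{7/3}$. ∎

**Theorem 1.** *Let $g$ be a convex polynomial of degree at most $d$ and let $A$ be fixed. There are a constant $K$ and finitely many polyhedral cones such that, whenever $S(a,b)\neq\emptyset$, one of these cones $R$ satisfies*
$$d_\infty(S(a,b),R)\le K(1+\|a\|+\|b\|^{\overline\gamma_d}).$$
*In particular, $\Gamma_d\le\overline\gamma_d$.*

*Proof.* Take $y$ in the relative interior of $S(a,b)$ and let $I$ index the constraints active at $y$. Set $L:=\ker A_I$ and $W:=L\cap V_0$. The point $y$ is a local, and hence global, minimizer over $y+L=\{y'\mid A_Iy'=b_I\}$. This affine space contains a point of norm $\lesssim\|b\|$. By Proposition 1, there is $y^1\in y+W$ with $\|y^1\|\lesssim1+\|a\|+\|b\|^{\overline\gamma_d}$.

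The set $S(a,b)$ consists of the feasible points of $y+W$. Indeed, the objective is affine on $y+W$ and minimal at $y$, so it is constant there. Conversely, let $y+v\in S(a,b)$. Then $y-\varepsilon v\in S(a,b)$ for small $\varepsilon>0$, which forces $v\in L$. The polynomial $\tau\mapsto g(y+\tau v)$ is affine and nonnegative, and thus constant. By (3), $g(\tau v)\le\frac12g(y+2\tau v)+\frac12g(-y)$ is bounded, so $v\in V_0$.

Therefore $S(a,b)=y^1+\{v\in W\mid Av\le b-Ay^1\}$. By Hoffman's theorem, its Hausdorff distance from $R_I:=\{v\in W\mid Av\le0\}$ is $\lesssim\|y^1\|+\|b\|$. There are only finitely many sets $I$. ∎

**Theorem 2.** *Assume (B1)–(B4) and set*
$$\gamma:=\max\{\gamma_c,\ \gamma_q\gamma_j,\ \gamma_q\gamma_h\overline\gamma_d\}.$$
*Then (G) holds. If $\mathcal M\subseteq\mathcal M_s^{\gamma p}$ is locally uniformly $\|\cdot\|^{\gamma p}$-integrating, $Q|_{X\times\mathcal M}$ is continuous at every $(x,\mu)$ with $(\delta_x\otimes\mu)(D_f)=0$.*

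*Proof.* Let $R$ be the cone that Theorem 1 assigns to $C(x,z)$. By (B2), the infima of $q$ over these two sets differ by at most $L_qd_\infty(C(x,z),R)^{\gamma_q}+C_q$, and so do the suprema. The relevant extremum over $R$ is finite by (B4), and it takes only finitely many values. Now (B1) and (B3) give (G), and Lemma 1 applies. ∎

*Remark 2.* Since $\overline\gamma_4=1$, the exponents of Theorems 1 and 2 in [4] remain valid for all convex quartics, even if random costs and nonunique solutions occur together. Theorem 1 in [4] also admits indefinite quadratics with unique solutions. For quartics, uniqueness cannot replace convexity: minimizing the familiar polynomial $\sum_{i<m}(y_{i+1}-y_i^2)^2$ subject to $y_1=\tau$ gives $y_m=\tau^{2^{m-1}}$ (compare [11]).

**Corollary 1.** *Assume (B1)–(B3), let $g$ be strictly convex, and let $c,q,j,h$ be continuous. If the lower level problem is feasible on $X\times\mathbb R^s$, then $f$ is real-valued and continuous, and $Q|_{X\times\mathcal M}$ is continuous for every $\mathcal M$ as in Theorem 2.*

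*Proof.* Here $V_0=\{0\}$, so $g$ grows at least quadratically by Lemma 2(2). Each lower level problem thus has a unique solution. All cones in the proof of Theorem 1 are $\{0\}$, so the solutions stay bounded along a convergent sequence of parameters. By Hoffman's theorem, every feasible point of the limit problem is a limit of feasible points. Hence every cluster point of the solutions is optimal for the limit problem, and the solution is continuous. ∎

**5. Strongly convex lower level problems with fast growing solutions.** Linear growth already fails in degree six.

*Example 1.* Let
$$g(y)=y_1^6-y_1^4y_2+y_1^2y_2^2+y_2^4+y_1^2+y_2^2 .$$
Set $\sigma:=y_1^2$ and $P:=(y_2-3\sigma)^2+6\sigma^2$. Then $\partial_1^2g=2(1+P)>0$. Since $P-4(y_2-\sigma)^2\ge-4y_2^2$,
$$\tfrac14\det\nabla^2g=(1+P)(1+\sigma+6y_2^2)-4\sigma(y_2-\sigma)^2\ge1+y_2^2(6+36\sigma^2-4\sigma)>0 .$$
So $g$ is convex. For $\tau>0$, its minimizer subject to $y_1\ge\tau$ satisfies $y_1=\tau$ and $4y_2^3+2(1+\tau^2)y_2=\tau^4$. Hence $y_2\sim4^{-1/3}\tau^{4/3}$ as $\tau\to\infty$.

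The general construction couples two polynomials of this kind.

**Lemma 4.** *Let $d,l\ge4$ be even and let $r$ be an integer with $d/l\le r\le d/2-1$. For all sufficiently small $\varepsilon>0$,*
$$P_{d,l,r}(y,u):=y^2+y^d+u^l+\varepsilon\,(y^{d-2r}u^2-2y^{d-r}u)$$
*is convex on $\mathbb R^2$.*

*Proof.* The number $\nu:=d-2r\ge2$ is even. For $\phi:=y^\nu u^2-2y^{\nu+r}u$,
$$\phi_{uu}=2y^\nu,\qquad\phi_{yu}=2y^{\nu-1}\big(\nu u-(\nu+r)y^r\big),$$
$$\phi_{yy}=y^{\nu-2}\big(\nu(\nu-1)u^2-2(\nu+r)(\nu+r-1)y^ru\big).$$
Let $H:=\phi_{yy}\eta^2+2\phi_{yu}\eta\xi+\phi_{uu}\xi^2$. It suffices to show that
$$-H\lesssim(1+y^{d-2})\eta^2+u^{l-2}\xi^2 .$$
By continuity, one may assume $y\neq0$.

If $|u|\le2d^2(1+|y|^r)$, completing the square in $\xi$ gives
$$-H\le(\phi_{yu}^2/\phi_{uu}-\phi_{yy})\eta^2\lesssim y^{\nu-2}(1+y^{2r})\eta^2\lesssim(1+y^{d-2})\eta^2 .$$
Otherwise, $\phi_{yy}\ge y^{\nu-2}u^2$ and $\phi_{yu}^2\lesssim y^{2\nu-2}u^2$. Completing the square in $\eta$ gives
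$$-H\le(\phi_{yu}^2/\phi_{yy})\xi^2\lesssim y^\nu\xi^2\le|u|^{\nu/r}\xi^2\le u^{l-2}\xi^2,$$
because $|u|\ge\max\{1,|y|^r\}$ and $\nu/r=d/r-2\le l-2$. ∎

For even $d\ge4$, define
$$\underline\gamma_d:=\max\Big\{\frac{l\,(d-\lceil d/l\rceil)}{4(l-1)}\ \Big|\ l\in\{4,8,12,\dots\},\ l\le d\Big\}.\tag{10}$$

**Theorem 3.** *For every even $d\ge4$, there is a strongly convex polynomial $g$ of degree $d$ on $\mathbb R^3$ such that the solution $y(\tau)$ of $\min\{g(y)\mid y_1\ge\tau\}$ satisfies $y(0)=0$ and*
$$\tau^{\underline\gamma_d}\lesssim y_3(\tau)\lesssim\tau^{\underline\gamma_d}\quad\text{for }\tau\ge1 .$$
*In particular, $\Gamma_d\ge\underline\gamma_d$.*

*Proof.* Let $l$ attain the maximum in (10), and set $r:=\lceil d/l\rceil$. Then $r\le\lceil d/4\rceil\le d/2-1$. Choose $\varepsilon\le\frac12$ so small that Lemma 4 applies to both of the first two summands of
$$g(y):=P_{d,l,r}(y_1,y_2)+P_{l,4,l/4}(y_2,y_3)+\|y\|^2 .$$
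This polynomial is strongly convex of degree $d$, and $\nabla g(0)=0$. Hence $y(0)=0$, and the constraint is active for $\tau>0$.

Let $\tau\ge1$. The condition $\partial_3g=0$ reads
$$4y_3^3+(2+2\varepsilon y_2^{l/2})y_3=2\varepsilon y_2^{3l/4}.\tag{11}$$
As $l/2$ is even, this implies $|y_3|\le|y_2|^{l/4}$. The terms of $\partial_2g$ that contain $y_3$ therefore satisfy
$$\varepsilon\,\big|\tfrac l2y_2^{l/2-1}y_3^2-\tfrac{3l}2y_2^{3l/4-1}y_3\big|\le l|y_2|^{l-1}.$$
So for some $\theta\in[1,3]$, the condition $\partial_2g=0$ becomes
$$\theta l\,y_2^{l-1}+(4+2\varepsilon\tau^{d-2r})y_2=2\varepsilon\tau^{d-r}.$$
In particular, $y_2>0$. Set $\beta:=(d-r)/(l-1)$, and note that $0<\beta\le r$ since $d\le rl$. Substituting $y_2=\tau^\beta\eta$ gives
$$\theta l\,\eta^{l-1}+(4\tau^{\beta-d+r}+2\varepsilon\tau^{\beta-r})\eta=2\varepsilon .$$
The expression in parentheses lies in $[0,5]$. Thus $\eta$ lies between two positive constants. Substituting $y_3=y_2^{l/4}\zeta$ in (11) gives
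$$4\zeta^3+(2y_2^{-l/2}+2\varepsilon)\zeta=2\varepsilon,$$
so the same is true of $\zeta$. Finally, $y_3=\eta^{l/4}\zeta\,\tau^{\beta l/4}$ and $\beta l/4=\underline\gamma_d$. ∎

**Corollary 2.** *The statements (1) and (2) hold. For the degrees in (1), $\underline\gamma_d=\Gamma_d=\overline\gamma_d$.*

*Proof.* Theorems 1 and 3 give $\underline\gamma_d\le\Gamma_d\le\overline\gamma_d$. In (10), take $l=4$ if $4\mid d$ or $d=10$. This gives $d/4$ and $7/3$, respectively. If $d\equiv6\pmod8$, take $l=(d+2)/2$, which gives $(d+2)(d-2)/(4d)=d/4-1/d$. In the remaining case, $l=(d+6)/2$ gives $d/4-3/(d+4)$. ∎

**6. Implications.** Let $\varphi(\mu):=\inf_{x\in X}Q(x,\mu)$, and let $\psi(\mu)$ be the set of minimizers.

**Corollary 3.** *Under the assumptions of Corollary 1, $\varphi|_{\mathcal M}$ is upper semicontinuous. If $X$ is compact, then $\varphi|_{\mathcal M}$ is continuous and $\psi|_{\mathcal M}$ is upper semicontinuous.*

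*Proof.* An infimum of continuous functions is upper semicontinuous. The second statement is Berge's maximum theorem. ∎

The last result shows that, for the degrees in (1), the factor $\overline\gamma_d$ cannot be lowered in Theorem 2 or in Corollaries 1 and 3.

**Theorem 4.** *Let $d\ge4$ be even, $p\ge1$, $\gamma_h>0$ and $\gamma_q\in(0,1]$, and set $\gamma:=\gamma_q\gamma_h\underline\gamma_d$. Take $g$ from Theorem 3, $s=1$, $X=[0,1]$, and*
$$C(x,z)=\operatorname{argmin}\{g(y)\mid y_1\ge x|z|^{\gamma_h}\},\qquad c(x,z)=-x,\qquad q(y)=|y_3|^{\gamma_q}.$$
*Let $\rho(Y)=\mathbb E[Y]+\|Y^+\|_p$. Then the following hold.*

1. *For $\mathcal M\subseteq\mathcal M_1^{\gamma p}$, the mapping $Q|_{X\times\mathcal M}$ is continuous if and only if $\mathcal M$ is locally uniformly $|\cdot|^{\gamma p}$-integrating.*
2. *There are two-point measures $\mu_\nu\to\delta_0$ with $\int|z|^\beta d\mu_\nu\to0$ for every $\beta\in(0,\gamma p)$ such that $\varphi(\mu_\nu)\to0$ and $\max\psi(\mu_\nu)\to0$, whereas $\varphi(\delta_0)=-1$ and $\psi(\delta_0)=\{1\}$.*

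*Proof.* The assumptions of Corollary 1 hold with arbitrarily small $\gamma_c$ and $\gamma_j$. One has $f(x,z)=-x+\chi(x|z|^{\gamma_h})$, where $\chi(\tau):=|y_3(\tau)|^{\gamma_q}$ is continuous and $\chi(0)=0$. By Theorem 3, $\chi(\tau)/\tau^{\gamma/\gamma_h}$ lies between positive constants for $\tau\ge1$. Thus (G) holds with exponent $\gamma$, and Lemma 1 gives the sufficiency in part 1.

Conversely, let $Q(1,\cdot)$ be continuous on $\mathcal M$, and set $\Phi:=(f(1,\cdot)^+)^p$. Both summands of
$$Q(1,\mu)=\int f(1,\cdot)\,d\mu+\Big(\int\Phi\,d\mu\Big)^{1/p}$$
are finite and lower semicontinuous, since the integrands are continuous and bounded below. Hence both are continuous. For every $M>0$, it follows that
$$\mu\mapsto\int(\Phi-M)^+d\mu=\int\Phi\,d\mu-\int\min\{\Phi,M\}\,d\mu$$
is continuous on $\mathcal M$. Given $\mu\in\mathcal M$ and $\varepsilon>0$, choose $M$ such that this integral is below $\varepsilon$ at $\mu$, and hence on a neighborhood of $\mu$. There is a constant $K$, independent of $M$, such that $|z|^{\gamma p}\le K(\Phi(z)-M)^+$ for all sufficiently large $|z|$. This proves the necessity.

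For part 2, let $\nu$ be large and set
$$\pi_\nu:=\nu^{-\gamma p}\log\nu,\qquad\mu_\nu:=(1-\pi_\nu)\delta_0+\pi_\nu\delta_\nu .$$
The moments of order $\beta\in(0,\gamma p)$ tend to zero, and $Q(x,\delta_0)=-x$. On the other hand, $Q(0,\mu_\nu)=0$ and
$$Q(x,\mu_\nu)\ge-x+\pi_\nu^{1/p}\big(\chi(x\nu^{\gamma_h})-1\big)^+ .$$
For every $x_0\in(0,1]$, the right-hand side tends to infinity uniformly on $[x_0,1]$. Hence all minimizers $x_\nu\in\psi(\mu_\nu)$ tend to zero, and $-x_\nu\le\varphi(\mu_\nu)\le0$. ∎

*Remark 3.* Take $\gamma_h=\gamma_q=1$ and $d\ge6$. The measures in part 2, together with $\delta_0$, form a locally uniformly $|\cdot|^p$-integrating set. They thus satisfy the moment condition under which [4] proves stability for quadratic followers. Nevertheless, the leader's optimal decision jumps from one end of $X$ to the other.
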